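# Undecidability of Fixed-Time and Arbitrarily Fast Terminal Output Nulling for Discrete-Time Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

For a discrete-time switched linear system under arbitrary switching, fixed-time and arbitrarily fast stabilizability were recently shown to be equivalent, and to be decided by $n$ steps of a subspace recursion. We ask what happens when only an output has to vanish, and only at the terminal time. For rational data and a controller that does not see the active mode, the existence of such a time is decidable in dimension at most two and undecidable in dimension three, the numbers of modes and inputs being unrestricted. The proof rests on an exact description of the recursion: on hyperplanes, it can be any piecewise polynomial map. When the controller sees the active mode, the problem is undecidable in dimension five. In a larger fixed dimension, both versions are undecidable with two modes, one input and one output. The equivalence with arbitrarily fast convergence also fails. The optimal terminal error can decay doubly exponentially without vanishing, and its arbitrarily fast decay is a $\Pi^0_3$-complete property.

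## 1 Introduction

Let $A_1,\dots,A_M\in\mathbb R^{n\times n}$, $B_1,\dots,B_M\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. The object of this paper is the switched control system

$$x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad y(t)=Cx(t),\qquad t\in\mathbb N. \tag{1}$$

The input $u$ is unconstrained, and the switching signal $\sigma:\mathbb N\to\mathcal M:=\{1,\dots,M\}$ is an arbitrary disturbance.

Exact finite-time questions about such systems have usually been settled by linear algebra. Without inputs, deadbeat stability is decidable in polynomial time, even for switching constrained by an automaton [15]. With inputs, the recent paper [1] studies the subspaces $E_k$ of states that can be forced to the origin in $k$ steps. They form an increasing chain, so the system is fixed-time stabilizable if and only if $E_n=\mathbb R^n$. It is also shown in [1] that this happens exactly when every exponential decay rate is attainable.

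The closest undecidability results rely on a further ingredient. In some, the controller makes a discrete choice. This is the case for matrix mortality [14, 16], for matrix games [13], and for reachability with inputs in a finite union of affine subspaces [7], which is decidable when the input set is a single subspace. Others involve inequalities, through state-dependent switching [4] or a boundedness requirement [5].

In interception, rendezvous and other terminal control problems, the whole state need not vanish. A prescribed output must be zero at a deadline, and nothing is required afterwards. This suggests the following question, a robust relative of classical output controllability [9].

*Can one tell whether there are a time $T$ and a controller such that $y(T)=0$ for all initial states and all switching signals? Is this still equivalent to arbitrarily fast decay of the terminal error?*

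In terms of [1], the only change is that the recursion starts from $E_0=\ker C$ instead of $E_0=\{0\}$. The problem involves no inequality and no discrete control. If either the switching or the input is removed, $n$ steps still decide it. When both are present, the answer to both questions is negative.

1. For controllers that do not see the active mode, one step of the recursion can act on hyperplanes as any piecewise polynomial map, and as no other (Theorem 2). For rational data and unrestricted $M$ and $m$, the problem is decidable for $n\le2$ and undecidable for $n=3$ (Theorem 3).
2. For controllers that see the active mode, it is decidable for $n\le2$ and undecidable for $n=5$ (Theorems 1 and 3). We do not settle dimensions three and four in this case.
3. In a larger fixed dimension, both versions are undecidable for $M=2$ and $m=p=1$ (Theorem 4). None of these three numbers can be lowered.
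4. A nonzero terminal error can decay doubly exponentially in $T$, and for rational data it cannot decay faster (Theorem 5). Arbitrarily fast decay is $\Pi^0_3$-complete (Theorem 6), and hence strictly harder than the halting problem.

In each undecidability result the matrices $A_j,B_j$ are fixed, and only one integer entry of a scalar output varies.

Several ideas are borrowed. Iterating a predecessor map from a non-invariant target is known to be hard in finite games: it is the PSPACE-complete emptiness problem for one-letter alternating automata [8]. We use Minsky's counter machines [11] and Conway's encoding of them by Collatz-type maps [6]. The rules of Section 3.1 resemble affine programs with equality guards [12], except that here the set of current values is replaced by its linear span at every step.

Section 2 gives the definitions and the easy cases. Section 3 treats fixed-time nulling, and Section 4 treats arbitrary convergence rates. Section 5 exhibits a six-mode system in $\mathbb R^3$ that encodes the Collatz conjecture, and Section 6 concludes.

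**Notation:** $\mathbb N$ contains $0$, and $\|\cdot\|$ is the maximum norm. The preimage of $E$ under $A$ is $A^{-1}E$. For $c\ne0$, we write $H_c=\{x: c^\top x=0\}$. A *form* is a homogeneous polynomial.

## 2 Preliminaries

**Definition 1.** A *mode-dependent controller* chooses $u(t)$ as a function of $x(0)$ and $\sigma(0),\dots,\sigma(t)$. A *mode-independent controller* chooses it as a function of $x(0)$ and $\sigma(0),\dots,\sigma(t-1)$. For either class, put

$$V_T(x_0)=\inf_{\text{controllers}}\ \max_\sigma\ \|y(T)\|\quad\text{for } x(0)=x_0,\qquad \delta_T=\max_{\|x_0\|\le1}V_T(x_0).$$

We call $\delta_T$ the *terminal error*. Superscripts $D$ and $I$ indicate the class when needed.

**Definition 2.** In either setting, the output of (1) is

1. *fixed-time nullable* if there are $T\in\mathbb N$ and a controller such that $y(T)=0$ for all $x(0)$ and all $\sigma$;
2. *arbitrarily fast nullable* if $\delta_T^{1/T}\to0$, that is, $\delta_T=O(\rho^T)$ for every $\rho>0$.

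The first property is abbreviated MDFTN in the mode-dependent setting and MIFTN in the mode-independent setting. In the second, the controller may depend on the deadline $T$.

The two predecessor maps of [1] are

$$\Gamma^D(E)=\bigcap_{j\in\mathcal M}A_j^{-1}(E+\operatorname{Im}B_j),\qquad \Gamma^I(E)=\{x:\ \exists u\ \forall j\in\mathcal M,\ A_jx+B_ju\in E\}.$$

With $\Gamma$ denoting either one, we consider the sequence

$$E_0=\ker C,\qquad E_{k+1}=\Gamma(E_k). \tag{2}$$

The next lemma adapts [1, Lemmas 1 and 2].

**Lemma 1.** *We have $V_0(x)=\|Cx\|$ and*

$$V^D_{k+1}(x)=\max_j\min_uV^D_k(A_jx+B_ju),\qquad V^I_{k+1}(x)=\min_u\max_jV^I_k(A_jx+B_ju). \tag{3}$$

*Each $V_k$ is a seminorm with kernel $E_k$. The following are equivalent, and if they hold for $T$ then they hold for $T+1$:*

*(i) $E_T=\mathbb R^n$;*

*(ii) $\delta_T=0$;*

*(iii) some controller gives $y(T)=0$ for all $x(0)$ and $\sigma$.*

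*The controller in (iii) can be taken to be a linear time-varying state feedback.*

*Proof.* With infima in place of minima, (3) is the dynamic programming equation. The infimum of a seminorm over a coset of a subspace is attained, as one sees after factoring out its kernel, and it is a seminorm of the coset. Apply this to $V_k$ in the mode-dependent case, and to $(z_1,\dots,z_M)\mapsto\max_jV_k(z_j)$ in the mode-independent case. By induction, the minima exist and $V_k$ is a seminorm with kernel $E_k$. Hence (iii) $\Rightarrow$ (ii) $\Leftrightarrow$ (i).

For each vector of a basis of $E_{k+1}$, choose an input that sends it into $E_k$ (one input per mode in the mode-dependent case). Extend this choice linearly to $\mathbb R^n$, and use the resulting gain at time $T-k-1$. This proves (i) $\Rightarrow$ (iii). Finally, $\Gamma(\mathbb R^n)=\mathbb R^n$. ∎

**Fact 1.** *Suppose that $\ker C\subseteq\Gamma(\ker C)$, or that $M=1$, or that all $B_j$ vanish. Then the output is fixed-time nullable if and only if $E_n=\mathbb R^n$.*

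*Proof.* In the first case, (2) is nondecreasing because $\Gamma$ preserves inclusions, so it is stationary from step $n$.

If $M=1$, then $E_T=\mathbb R^n$ means $\operatorname{Im}A_1^T\subseteq\ker C+\sum_{k<T}\operatorname{Im}A_1^kB_1$. Neither side changes for $T\ge n$.

If all $B_j$ vanish, then $E_T=\mathbb R^n$ means $W_T\subseteq\ker C$, where $W_0=\mathbb R^n$ and $W_{k+1}=\sum_jA_jW_k$. This chain is nonincreasing and stationary from step $n$. ∎

**Fact 2.** *Give each mode its own copy of the input, so that mode $j$ becomes $x^+=A_jx+B_ju_j$ with input $(u_1,\dots,u_M)$. The functions $V^I_k$ of the new system are the functions $V^D_k$ of the original one.*

*Proof.* The minimization in (3) separates over the modes. ∎

**Remark 1.** For $C=I$, Definition 2 gives the two properties studied in [1]. For the second one, concatenate finite-horizon controllers and recall that memory does not improve the attainable rates [2].

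Requiring $y(t)=0$ for *all* $t\ge T$ is also an easy problem. It replaces $\ker C$ by the largest subspace $W\subseteq\ker C$ with $W\subseteq\Gamma(W)$, a standard object of geometric control [3], and Fact 1 then applies. The difficulty studied here comes from targets that must be reached but need not be held.

All decision problems below have rational data, and completeness refers to many-one reductions [17]. A set is $\Sigma^0_1$ if it is recursively enumerable, and $\Pi^0_3$ if it is defined by a formula $\forall\exists\forall$ over a decidable predicate. Since each $E_k$ is computable, fixed-time nullability is $\Sigma^0_1$.

A *counter machine* has counters $r\in\mathbb N^d$ and states $0,\dots,h$, where $0$ is initial and $h$ is halting. Each state $q\neq h$ carries one instruction:

- $\mathrm{inc}(i,q')$: add one to $r_i$ and go to $q'$;
- $\mathrm{test}(i,q',q'')$: go to $q'$ if $r_i=0$, and otherwise subtract one from $r_i$ and go to $q''$.

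Such machines compute all computable functions. Moreover, there is a two-counter machine $\mathcal U$ for which the set of $N$ such that $\mathcal U$ halts from the counters $(N,0)$ is $\Sigma^0_1$-complete [11].

## 3 Fixed-Time Output Nulling

We treat the two classes of controllers in turn, and then reduce the numbers of modes and inputs.

### 3.1 Mode-Dependent Case

Here it is convenient to dualize (3).

**Lemma 2.** *Let $y=c_0^\top x$. Then $V^D_k(x)=\max_{c\in P_k}c^\top x$, where $P_0$ is the segment $[-c_0,c_0]$ and*

$$P_{k+1}=\operatorname{conv}\bigcup_{j\in\mathcal M}A_j^\top\big(P_k\cap\ker B_j^\top\big). \tag{4}$$

*In particular, $\delta^D_k=\max_{c\in P_k}\|c\|_1$.*

*Proof.* For a polytope $P$ containing the origin, linear programming duality gives

$$\min_u\max_{c\in P}c^\top(z+Bu)=\max\{c^\top z:\ c\in P,\ B^\top c=0\}.$$

The claim follows from (3) by induction. ∎

A mode is thus a rule, with *guard* $\ker B_j^\top$ and *action* $A_j^\top$. Both can be prescribed freely. A guard can test that a quantity is zero, but it cannot test that it is nonzero. We obtain the second test from the convex hull in (4): an unwanted coordinate can be cancelled by a second vector only if that vector does not vanish.

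For use in Section 4, we allow a third instruction, $\mathrm{damp}(i,q')$. It goes to $q'$ and leaves the counters unchanged.

Given a machine with $d$ counters, let $n=d+3$ and write $c=(a,s,r,e)\in\mathbb R\times\mathbb R\times\mathbb R^d\times\mathbb R$. Let $G_q=\{s=qa,\ e=0\}$, and let $\mathbf 1_i$ be the $i$-th unit vector of $\mathbb R^d$. Each state $q\ne h$ contributes the following modes.

| Instruction at $q$ | Guard | Image of $(a,s,r,e)$ |
|---|---|---|
| $\mathrm{inc}(i,q')$ | $G_q$ | $(a,\ q'a,\ r+a\mathbf 1_i,\ 0)$ |
| $\mathrm{test}(i,q',q'')$ | $G_q\cap\{r_i=0\}$ | $(a,\ q'a,\ r,\ 0)$ |
| | $G_q$ | $(a,\ q''a,\ r-a\mathbf 1_i,\ a)$ |
| | $G_q$ | $(0,\ 0,\ 0,\ r_i)$ |
| $\mathrm{damp}(i,q')$ | $G_q$ | $(a,\ q'a,\ r,\ r_i)$ |
| | $G_q$ | $(0,\ 0,\ 0,\ a)$ |

The columns of $B_j$ are the coefficient vectors of the equations of the guard, padded with a zero column if needed. Thus $m=3$, and all matrices are integer.

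Let $(q_k,r^k)$ be a run of the machine. Put $c_k=(1,q_k,r^k,0)$ and take the output $y=c_0^\top x$. If $v$ is the current value of the counter named in the instruction executed at step $k$, set

$$\theta_k=\begin{cases}v/(v+1)&\text{for a test with }v\ge1,\\ 1/(v+1)&\text{for a damp instruction},\\ 1&\text{otherwise},\end{cases}\qquad \gamma_k=\prod_{l<k}\theta_l.$$

**Lemma 3.** *If the run halts at step $k$, then $\delta^D_{k+1}=0$. If it never halts, there is a constant $\kappa$ such that*

$$\gamma_k\le\delta^D_k\le\kappa\,k\,\gamma_{k-1}\qquad\text{for all }k\ge1.$$

*Proof.* We show by induction that, as long as the run lasts,

$$P_k\cap\{e=0\}=\gamma_k[-c_k,c_k]. \tag{5}$$

This holds for $k=0$. Assume it for $k$. All guards lie in $\{e=0\}$, so a guard meets $P_k$ in the segment (5) if it contains $c_k$, and in $\{0\}$ otherwise. If $q_k=h$, no guard contains $c_k$, and $P_{k+1}=\{0\}$.

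Otherwise $P_{k+1}=\gamma_k\operatorname{conv}(S\cup-S)$, where $S$ is read from the table. With $\mathbf e=(0,0,0,1)$, there are four cases:

- for an increment, $S=\{c_{k+1}\}$;
- for a test with $v=0$, $S=\{c_{k+1},w\}$, where $w$ has last coordinate $1$;
- for a test with $v\ge1$, $S=\{c_{k+1}+\mathbf e,\ v\mathbf e\}$;
- for a damp instruction, $S=\{c_{k+1}+v\mathbf e,\ \mathbf e\}$.

In the first two cases, (5) for $k+1$ is immediate. In the last two, $S=\{c_{k+1}+\alpha\mathbf e,\beta\mathbf e\}$ with $\alpha\ge0$ and $\beta>0$. The vector $\lambda(c_{k+1}+\alpha\mathbf e)+\lambda'\beta\mathbf e$ has last coordinate zero exactly when $\lambda'=-\lambda\alpha/\beta$. The constraint $|\lambda|+|\lambda'|\le1$ then reads $|\lambda|\le\beta/(\alpha+\beta)=\theta_k$. This proves (5).

The lower bound follows from $\|c_k\|_1\ge1$. The upper bound holds because counters change by at most one per step, so the entries of the vectors in $S$ grow at most linearly in $k$. ∎

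**Theorem 1.** *There are integer matrices $A_j,B_j$, with $n=5$ and $m=3$, such that the set of $N\in\mathbb N$ for which $y=x_1+Nx_3$ is MDFTN is $\Sigma^0_1$-complete. For every $N$ outside this set, $\delta^D_T\ge2^T$ for all $T$.*

*Proof.* Apply the construction to $\mathcal U$, with $c_0=(1,0,N,0,0)$. There is no damp instruction, so $\gamma_T\ge2^{-T}$. By Lemma 3, the output is MDFTN if $\mathcal U$ halts, and $\delta^D_T\ge2^{-T}$ otherwise. Multiplying every $A_j$ by $4$ multiplies $P_T$ by $4^T$, which gives the stated bound. ∎

In particular, no computable function of $N$ bounds the shortest feasible deadline.

### 3.2 Mode-Independent Case

Fact 2 transfers Theorem 1 to this setting. To find the exact dimension threshold, we first determine what $\Gamma^I$ can do to a hyperplane.

**Definition 3.** A map $\Psi$ from the hyperplanes of $\mathbb R^n$ to the subspaces of $\mathbb R^n$ is *piecewise polynomial* if $\mathbb R^n\setminus\{0\}$ is covered by finitely many pieces

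$$S_i=\{c\ne0:\ g_i(c)\ne0,\ \ f(c)=0\text{ for all }f\in\mathcal F_i\}$$

such that $\Psi(H_c)=\ker R_i(c)$ for $c\in S_i$. Here $g_i$ is a form, $\mathcal F_i$ is a finite and possibly empty set of forms, and $R_i$ is a matrix of forms of a common degree.

Each mode imposes on $(x,u)$ one equation that is linear in $c$. Higher degrees are obtained by the familiar device of linearizing with auxiliary unknowns. Here these unknowns are inputs, so the state dimension does not grow.

**Lemma 4.** *Consider finitely many homogeneous linear equations in $(x,v)\in\mathbb R^n\times\mathbb R^\ell$. Suppose that the coefficients of each equation are forms in $c\in\mathbb R^n$ of a common positive degree. Then there is a system of dimension $n$ such that, for every $c\ne0$,*

$$\Gamma^I(H_c)=\{x:\ \text{the equations hold for some }v\}.$$

*If the forms have integer coefficients, the system has integer matrices.*

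*Proof.* An equation of degree one can be written $c^\top(Ax+Bv)=0$. It says that the mode $(A,B)$, with input $v$, sends $x$ into $H_c$. It therefore suffices to reduce all degrees to one.

Write an equation of degree $D\ge2$ as $c^\top Zw(c)=0$. Here $w(c)$ lists the monomials of degree $D-1$, and the entries of the matrix $Z$ are linear in $(x,v)$ and independent of $c$. For $c\ne0$, this equation holds if and only if some matrix $U$ satisfies

$$c^\top(Z-U)=0,\qquad Uw(c)=0. \tag{6}$$

Indeed, (6) gives $c^\top Zw(c)=c^\top Uw(c)=0$. Conversely, take $U=cc^\top Z/(c^\top c)$.

Append the entries of $U$ to $v$ and replace the equation by (6), whose equations have degrees $1$ and $D-1$. After finitely many replacements, all degrees equal one. Each replacement preserves integer coefficients. ∎

**Theorem 2.** *A map from the hyperplanes of $\mathbb R^n$ to the subspaces of $\mathbb R^n$ is the restriction of $\Gamma^I$ for some system of dimension $n$ if and only if it is piecewise polynomial. If its defining forms have rational coefficients, the system can be chosen with integer matrices.*

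*Proof.* **Sufficiency.** For each piece $S_i$ and each row $\varrho$ of $R_i$, impose on $x$ the condition

$$\big(f(c)=0\text{ for all }f\in\mathcal F_i\big)\ \Longrightarrow\ g_i(c)\varrho(c)x=0. \tag{7}$$

The conditions with index $i$ are void if $c\notin S_i$. If $c\in S_i$, they say that $x\in\Psi(H_c)$. Since the pieces cover all nonzero $c$, the conditions together define $\Psi(H_c)$.

Fix $D\ge1$ at least as large as all degrees in (7). A form vanishes at $c\ne0$ if and only if all its monomial multiples of degree $D$ vanish there. Replacing the forms by these multiples, at the cost of more forms and more conditions, we may assume that all degrees in (7) equal $D$. Condition (7) is equivalent to the solvability of

$$g_i(c)\varrho(c)x=\sum_{f\in\mathcal F_i}f(c)\,v_f$$

in real unknowns $v_f$. Use separate unknowns for each condition, clear denominators in the rational case, and apply Lemma 4.

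**Necessity.** Let $\mathbf A(c)$ and $\mathbf B(c)$ have rows $c^\top A_j$ and $c^\top B_j$. Then

$$\Gamma^I(H_c)=\{x:\ \mathbf A(c)x\in\operatorname{Im}\mathbf B(c)\}.$$

For each $r\ge0$ and each minor $g$ of order $r$ of $\mathbf B$, with $g=1$ for $r=0$, take the piece on which $g\ne0$ and all minors of order $r+1$ vanish. These pieces cover $\mathbb R^n\setminus\{0\}$.

On such a piece, $\mathbf B(c)$ has rank $r$. Hence $x\in\Gamma^I(H_c)$ if and only if all minors of order $r+1$ of $[\mathbf A(c)x\ \ \mathbf B(c)]$ that use the first column vanish. These minors are linear in $x$ and homogeneous of degree $r+1$ in $c$, so they provide the rows of $R(c)$. If there are none, take $R=0$. ∎

In the plane, hyperplanes are points of the projective line, and we shall need a standard fact from arithmetic dynamics.

**Lemma 5.** *Given a rational map $G$ of $\mathbb P^1$ defined over $\mathbb Q$ and points $z,z'\in\mathbb P^1(\mathbb Q)$, one can decide whether $G^k(z)=z'$ for some $k\in\mathbb N$.*

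*Proof.* Constant maps are trivial. If $G$ has degree one, represent it by a matrix and the points by vectors. The question is then whether $\det[G^kz\ \ z']$ vanishes for some $k$. This is a rational linear recurrence sequence of order at most two, and the existence of a zero of such a sequence is decidable [10].

Let $G$ have degree $D\ge2$. For coprime integers $a,b$, put $\operatorname{ht}[a:b]=\max(|a|,|b|)$. There is a constant $\kappa\geq1$ such that

$$\operatorname{ht}G(w)\ge(\operatorname{ht}w)^D/\kappa\qquad\text{for all }w\in\mathbb P^1(\mathbb Q)$$

(see [19, Chapter 3]), and it can be computed as follows. Write $G=[F_1:F_2]$ with coprime integer forms, whose resultant is $\Delta\neq0$. Both $\Delta a^{2D-1}$ and $\Delta b^{2D-1}$ are combinations of $F_1,F_2$ with computable integer forms of degree $D-1$ as coefficients. Hence $\gcd(F_1(a,b),F_2(a,b))$ divides $\Delta$, and

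$$|\Delta|(\operatorname{ht}[a:b])^D\le\kappa\max_i|F_i(a,b)|,$$

where $\kappa$ is the sum of the absolute values of all coefficients of those forms.

Once the height along the orbit exceeds $\max(\kappa,\operatorname{ht}z')$, it increases forever. Only finitely many points have height below this threshold. It thus suffices to iterate until the orbit meets $z'$, crosses the threshold, or repeats a point. ∎

**Theorem 3.**

*(i) For rational data with $n\le2$, and any $M$, $m$ and $p$, the properties MIFTN and MDFTN are decidable.*

*(ii) There are integer matrices $A_j,B_j$ with $n=3$ such that the set of $N\in\mathbb N$ for which $y=x_1+Nx_2$ is MIFTN is $\Sigma^0_1$-complete.*

*Proof.* (i) By Fact 2, it suffices to treat MIFTN. For $n=1$ there are only two subspaces, so let $n=2$.

In the necessity part of Theorem 2, take a minor $g$ of largest order that is not identically zero. Its piece is $\{g\ne0\}$, and there $\Gamma^I(H_c)=\ker R(c)$. Let $g'$ be a minor of $R$ of largest order that is not identically zero, with $g'=1$ if $R=0$. Let $\mathcal Z$ consist of $\{0\}$, $\mathbb R^2$ and the rational lines $H_c$ with $g(c)g'(c)=0$. This set is finite and computable.

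On rational lines outside $\mathcal Z$, the rank of $R(c)$ is constant. If it is $0$ or $2$, every such line is mapped into $\mathcal Z$. If it is $1$, then $\Gamma^I(H_c)=H_{G(c)}$, where $G(c)^\top$ is the row of $R(c)$ containing $g'$. After cancelling common factors, $G$ is a rational map of $\mathbb P^1$. The orbits of a line under $G$ and under $\Gamma^I$ agree up to their first visit to $\mathcal Z$.

By Lemma 5, we can therefore decide whether the orbit of any given rational subspace visits $\mathcal Z$. Follow (2) from one visit to the next. Answer yes if $\mathbb R^2$ is reached. Answer no if there is no further visit, or if another element of $\mathcal Z$ is visited twice, since the sequence is then eventually periodic. This procedure terminates.

(ii) Following Conway [6], choose distinct primes $\pi_0,\dots,\pi_h>3$ and encode the configuration $(q,r_1,r_2)$ of $\mathcal U$ by $N=\pi_q2^{r_1}3^{r_2}$. Let $\mu=6\pi_0\cdots\pi_h$. The residue $i\in\{0,\dots,\mu-1\}$ of a code modulo $\mu$ determines the state and which counters are zero.

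Call $i$ *halting* if $\pi_h$ divides it. For every other residue $i$, there is a positive rational $\lambda_i$ such that the successor of each code $N\equiv i$ is $\lambda_iN$. If no code has residue $i$, put $\lambda_i=1$.

Write $H(a,b)=H_{(1,a,b)}$ and define

$$\Psi(H(a,b))=\begin{cases}H(a-\mu,\ b+1)&\text{if }a\notin\{0,\dots,\mu-1\},\\ H(\lambda_a(\mu b+a),\ 0)&\text{if }a\text{ is a non-halting residue},\\ \mathbb R^3&\text{if }a\text{ is a halting residue}.\end{cases}$$

Put also $\Psi(H_c)=\mathbb R^3$ if the first coordinate of $c$ vanishes. This map is piecewise polynomial. Indeed, with $c=(\alpha,a,b)$, the pieces are

$$\Big\{\alpha\prod_{i<\mu}(a-i\alpha)\ne0\Big\},\qquad\{a=i\alpha,\ \alpha\ne0\}\quad(0\le i<\mu),\qquad\{\alpha=0\}.$$

On the first piece, $R(c)=(\alpha,\ a-\mu\alpha,\ b+\alpha)$. On the piece of a non-halting residue $i$, $R(c)=(\alpha,\ \lambda_i(\mu b+a),\ 0)$. On all others, $R=0$. By Theorem 2, $\Psi$ is realized by an integer system of dimension three.

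Let $N=\mu b+i$ be a code with residue $i$. In $b$ steps, the recursion takes $H(N,0)$ to $H(i,b)$. The next step gives $H(\lambda_iN,0)$ if $i$ is non-halting, and $\mathbb R^3$ otherwise. Therefore the output with $N=\pi_02^\nu$ is MIFTN if and only if $\mathcal U$ halts from $(\nu,0)$. ∎

**Remark 2.** Singular or uncontrollable modes play no role in (ii). Add three new inputs $w$ and a mode $x^+=x+w$, and then add a large integer multiple of this mode to all the others. Neither operation changes $\Gamma^I$ on subspaces. Afterwards every $A_j$ is invertible and every $B_j$ has rank three, so a controller that saw the mode could null the whole state in one step.

### 3.3 Two Modes and One Input

One step of (3) can be spread over several steps, each involving at most one binary choice and one scalar input.

**Lemma 6.** *From a system (1) with $m\ge1$, one can construct an integer $L\ge1$ and a system with two modes, one input and $\tilde B_1=0$, such that*

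$$\tilde\delta^D_T=\tilde\delta^I_T\quad\text{for all }T,\qquad\tilde\delta^I_{Lk}=\delta^I_k\quad\text{for all }k.$$

*Its output matrix is $[C\ \ 0]$. Its other matrices do not depend on $C$, and they are integer if the $A_j,B_j$ are. Each property of Definition 2 holds for the new system if and only if its mode-independent version holds for the original one.*

*Proof.* Repeating modes, assume that $M=2^\nu$, and let $L=1+m+\nu$. Let $\bar A$ and $\bar B$ be obtained by stacking the $A_j$ and the $B_j$ vertically, and let $\bar b_1,\dots,\bar b_m$ be the columns of $\bar B$. We define $L$ stages, where stage $\ell$ maps a space $X_\ell$ to a space $X_{\ell+1}$ and $X_0=X_L=\mathbb R^n$.

- Stage $0$ sends $x$ to $\bar Ax\in\mathbb R^{nM}$ in both modes.
- Stage $\ell\in\{1,\dots,m\}$ sends $z\in\mathbb R^{nM}$ to $0$ in mode 1, and to $z+\bar b_\ell u$ in mode 2.
- Each of the last $\nu$ stages keeps the first half of its argument in mode 1, and the second half in mode 2.

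The new state is $(z_0,\dots,z_{L-1})\in X_0\times\dots\times X_{L-1}$, and the output is $Cz_0$. At each time, all stages act with the same mode and input, and the image of block $\ell$ becomes block $\ell+1$ modulo $L$.

Mode 1 does not involve the input, so the two recursions (3) coincide. By induction, $\tilde V_T$ depends only on the block with index $-T$ modulo $L$. Suppose that $\tilde V_{Lk}=V^I_k(z_0)$, and apply (3) through the stages in reverse order. Writing $z^{(1)},\dots,z^{(M)}\in\mathbb R^n$ for the parts of a vector of $\mathbb R^{nM}$, the three groups of stages give successively

$$\max_jV^I_k(z^{(j)}),\qquad\min_{u\in\mathbb R^m}\max_jV^I_k(z^{(j)}+B_ju),\qquad V^I_{k+1}(z_0).$$

Hence $\tilde\delta_{Lk}=\delta^I_k$ for all $k$. Taking $u=0$ in (3) gives $\tilde\delta_{T+1}\le\max_j\|\tilde A_j\|\,\tilde\delta_T$. This controls the intermediate times and proves the last assertion. ∎

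**Theorem 4.** *There are a dimension $n$, matrices $A_1,A_2\in\mathbb Z^{n\times n}$ and a vector $b\in\mathbb Z^n$ with the following property. For the two modes*

$$x^+=A_1x,\qquad x^+=A_2x+bu,$$

*the output $y=x_1+Nx_2$ is MDFTN if and only if it is MIFTN, and the set of $N\in\mathbb N$ for which this holds is $\Sigma^0_1$-complete.*

*Proof.* Apply Lemma 6 to the system of Theorem 3(ii). ∎

By Fact 1, the problem becomes decidable if either mode, or the input, is removed.

## 4 Arbitrary Convergence Rate

By Lemma 1, a fixed-time nullable output is arbitrarily fast nullable. For $C=I$, the converse is [1, Theorem 4]. For general outputs, the converse fails already in the plane. It is recovered, for rational data, on a doubly exponential scale.

**Theorem 5.** *Let $M\ge2$.*

*(i) For every system with $M$ modes and rational data, there is a computable $K$ such that, in both settings and for all $T$,*

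$$\delta_T=0\qquad\text{or}\qquad\delta_T\ge2^{-KM^T}.$$

*Hence the output is fixed-time nullable if and only if $\delta_T^{1/M^T}\to0$.*

*(ii) There is a rational system with $n=2$, $M$ modes, $M-1$ inputs and one output such that, for all $T\ge2$,*

$$0<\delta^I_T\le\begin{cases}2^{-T(T-1)/2}&\text{if }M=2,\\ 2^{-(M-1)^{T-2}}&\text{if }M\ge3.\end{cases}$$

*Proof.* (i) By Fact 2, consider the mode-independent setting. If $\delta_T>0$, then $V_T(x_0)>0$ for some coordinate unit vector $x_0$. Index states and inputs by words $w$ over $\mathcal M$, with the state $x_0$ at the empty word. Then $V_T(x_0)$ is the minimum of $\varepsilon$ subject to

$$x_{wj}=A_jx_w+B_ju_w\quad(|w|<T,\ j\in\mathcal M),\qquad-\varepsilon\le(Cx_w)_i\le\varepsilon\quad(|w|=T,\ i\le p).$$

This linear program has at most $2(n+p)M^T$ scalar constraints. Multiply them by a common denominator of the data. All coefficients become integers, and each row has Euclidean norm at most a computable $\beta\ge2$ that does not depend on $T$.

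The minimum is attained at every point of some minimal face of the feasible set. Such a face is the solution set of a subsystem of the constraints taken as equalities [18, Chapter 8]. By Cramer's rule, it contains a point whose coordinates are integer multiples of $1/\Delta$, for a nonzero minor $\Delta$ of the constraint matrix. Hadamard's inequality now gives

$$\delta_T\ge V_T(x_0)\ge1/|\Delta|\ge\beta^{-2(n+p)M^T}.$$

(ii) Put $d=M-1$ and number the modes from $0$ to $d$. Take $y=x_1+x_2$ and

$$x^+=\begin{cases}(0,\ x_1-u_1)&\text{in mode }0,\\ (u_j,\ -u_{j+1})&\text{in mode }j,\ 0<j<d,\\ (u_d,\ x_2/2)&\text{in mode }d.\end{cases}$$

We claim that $V^I_k(x)=\alpha_k|x_1+s_kx_2|$, where $\alpha_0=s_0=1$ and

$$s_{k+1}=\frac{s_k^d}2,\qquad\alpha_{k+1}=\frac{\alpha_ks_k}{1+s_k+\dots+s_k^d}.$$

Assume this for $k$, write $s=s_k$, and let $\eta_j$ be the value of $x_1^++sx_2^+$ in mode $j$. The inputs cancel in the sum

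$$\sum_{j=0}^ds^j\eta_j=s\,(x_1+s^dx_2/2).$$

Since $s>0$, the values $\eta_0,\dots,\eta_{d-1}$ can be assigned freely, so this is the only constraint on the $\eta_j$. The minimum of $\max_j|\eta_j|$ is attained when they are all equal, which proves the claim.

Thus $\delta^I_T=\alpha_T(1+s_T)>0$. Since $\alpha_1\le1/2$ and $s_k\le1$, we have $\delta^I_T\le s_1\cdots s_{T-1}$. It remains to note that $s_k=2^{-k}$ if $d=1$, and that $s_k\le2^{-d^{k-1}}$ for $k\geq1$ if $d\ge2$. ∎

By Lemma 6, doubly exponential decay without fixed-time nullability also occurs with two modes and one input, in both settings.

One might still hope to characterize arbitrarily fast nullability as a fixed-time property of some auxiliary system. The next result rules this out for every auxiliary system computable from the data, since a $\Pi^0_3$-complete set does not reduce to a $\Sigma^0_1$ set.

**Theorem 6.** *For rational data, arbitrarily fast nullability is a $\Pi^0_3$ property. There is an integer system with two modes and one input such that, in both settings, the set of $N\in\mathbb N$ for which $y=x_1+Nx_3$ is arbitrarily fast nullable is $\Pi^0_3$-complete. None of these outputs is fixed-time nullable.*

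*Proof.* The number $\delta_T$ is rational and computable, since it is the largest value of the above linear program over the vertices $x_0$ of the unit cube. Arbitrarily fast nullability reads

$$\forall i\ \ \exists T_0\ \ \forall T\ge T_0:\quad\delta_T\le2^{-iT},$$

so it is $\Pi^0_3$. By Fact 2 and Lemma 6, it suffices to prove the remaining assertions in the mode-dependent setting, with any numbers of modes and inputs.

Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete [17]. Hence there is a decidable predicate $\mathcal R$ such that

$$\mathcal A=\{N:\ \text{for every }i,\ \mathcal R(N,i,s)\text{ holds for only finitely many }s\}$$

is $\Pi^0_3$-complete. Let $(i_l,s_l)_{l\in\mathbb N}$ be a computable enumeration of $\mathbb N^2$ without repetition. Put $a_N(l)=i_l$ if $\mathcal R(N,i_l,s_l)$ holds, and $a_N(l)=l$ otherwise. Then $N\in\mathcal A$ if and only if $a_N(l)\to\infty$.

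We build a counter machine that starts with $N$ in its first counter and zero in the others. It has two distinguished counters, $z$ and $\tau$, and it runs forever in rounds $l=0,1,\dots$ of three phases.

1. It computes $a_N(l)$ in scratch counters.
2. Using a scratch copy of $z$, it moves $z$ monotonically to the value $a_N(l)$.
3. It replaces $\tau$ by $\tau^2$ through nested loops, in at least $\tau^2$ and at most $O(\tau^2)$ steps.

Every instruction of phases 1 and 2 is followed by an increment of $\tau$, and $z$ changes only in phase 2. Finally, we insert a damp instruction on $z$ after every instruction of this program.

Let $\tau_l$ be the value of $\tau$ at the start of phase 3 of round $l$. Let $t_l$ and $t_l'$ be the times at which this phase starts and ends. We have $\tau_0\ge2$ and $\tau_{l+1}\ge\tau_l^2\ge2\tau_l$. Consequently,

$$t_l=O\Big(\tau_l+\sum_{i<l}\tau_i^2\Big)=O(\tau_l),\qquad t_l'\ge\tau_l^2. \tag{8}$$

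Now apply Lemma 3. The output is $y=x_1+Nx_3$, and it is not fixed-time nullable because the machine never halts.

Suppose that $N\in\mathcal A$. During round $l\geq1$, the counter $z$ lies between $a_N(l-1)$ and $a_N(l)$, so it tends to infinity. Every second factor $\theta_k$ therefore tends to zero, and the others are at most one. Hence $\gamma_k^{1/k}\to0$, and the upper bound of Lemma 3 gives $(\delta^D_k)^{1/k}\to0$.

Suppose that $N\notin\mathcal A$. Then, for some $v$, we have $a_N(l)=v$ for infinitely many $l$. Take such an $l$. Before time $t_l$ we have $z\le t_l$, so $\theta_k\ge1/(t_l+2)$. For $t_l\le k<t_l'$ we have $z=v$, so $\theta_k\ge1/(v+2)$. The lower bound of Lemma 3 yields

$$\big(\delta^D_{t_l'}\big)^{1/t_l'}\ge\frac{(t_l+2)^{-t_l/t_l'}}{v+2}.$$

By (8), the right-hand side tends to $1/(v+2)$ along these values of $l$. So the output is not arbitrarily fast nullable. ∎

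## 5 Illustrative Example

The mechanism of Theorem 3(ii) is already visible in a small system.

**Example 1.** Take $n=3$, five inputs and the six modes below. The last column gives the condition for $x^+$ to lie in $H(a,b)=\{x: x_1+ax_2+bx_3=0\}$.

| Mode | $x^+$ | Condition |
|---|---|---|
| 1 | $(x_1-2x_2+x_3-u_1,\ x_2,\ x_3)$ | $u_1=x_1+(a-2)x_2+(b+1)x_3$ |
| 2 | $(-u_2,\ u_1,\ 0)$ | $u_2=au_1$ |
| 3 | $(-u_2,\ u_2,\ 0)$ | $(a-1)u_2=0$ |
| 4 | $(x_1,\ -u_3,\ x_2)$ | $x_1+bx_2=au_3$ |
| 5 | $(x_1+2x_2+u_4-u_5,\ -u_4,\ 3x_2)$ | $x_1+(3b+2)x_2=(a-1)u_4+u_5$ |
| 6 | $(0,\ 0,\ u_5)$ | $bu_5=0$ |

Modes 1 to 3 constrain $x$ only if $a\notin\{0,1\}$. Mode 4 does so only if $a=0$, and modes 5 and 6 only if $a=1$ and $b\ne0$. The three groups use disjoint inputs, so

$$\Gamma^I(H(a,b))=\begin{cases}H(a-2,\ b+1)&\text{if }a\notin\{0,1\},\\ H(b,\ 0)&\text{if }a=0,\\ H(3b+2,\ 0)&\text{if }a=1,\ b\ne0,\\ \mathbb R^3&\text{if }a=1,\ b=0.\end{cases}$$

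For an integer $N\ge2$, the recursion takes $H(N,0)$ in $\lfloor N/2\rfloor+1$ steps to $H(N/2,0)$ if $N$ is even, and to $H((3N+1)/2,0)$ if $N$ is odd. It takes $H(1,0)$ to $\mathbb R^3$. Thus *the Collatz conjecture is equivalent to the statement that $y=x_1+Nx_2$ is MIFTN for every integer $N\ge1$.*

If the trajectory $N=N_0,N_1,\dots$ first reaches $1$ at index $\ell$, the shortest feasible deadline is $\sum_{i=0}^{\ell}(\lfloor N_i/2\rfloor+1)$. For $N=3$, the trajectory is $3,5,8,4,2,1$ and the deadline is $16$. For $N=7$ it is $71$. By comparison, every fixed-time stabilizable system in $\mathbb R^3$ can be brought to rest in three steps [1].

## 6 Conclusions

Started from the origin, the subspace recursion of [1] stops within $n$ steps. Started from the kernel of an output, it can carry out any computation. As a result, terminal output nulling under arbitrary switching is undecidable, in dimension three for mode-independent controllers and in dimension five for mode-dependent ones. In a larger dimension, two modes and one input suffice. Fixed-time and arbitrarily fast convergence, which coincide for the state, become complete for different levels of the arithmetical hierarchy.

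The mode-independent dimension threshold is exact, while the mode-dependent problem remains open in dimensions three and four. It would also be of interest to find the smallest dimension in which two modes and one input give undecidability.

## References

[1] Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems. arXiv:2604.26455, 2026.

[2] T. Alves Lima, M. Della Rossa and A. Girard. Feedback stabilization of switched systems: memory is not needed. arXiv:2605.19709, 2026.

[3] G. Basile and G. Marro. *Controlled and Conditioned Invariants in Linear System Theory*. Prentice Hall, 1992.

[4] V. D. Blondel and J. N. Tsitsiklis. Complexity of stability and controllability of elementary hybrid systems. *Automatica* 35, 1999.

[5] V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters* 41, 2000.

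[6] J. H. Conway. Unpredictable iterations. *Proceedings of the Number Theory Conference*, Boulder, 1972.

[7] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell. On the decidability of reachability in linear time-invariant systems. *HSCC*, 2019. arXiv:1802.06575.

[8] P. Jančar and Z. Sawa. A note on emptiness for alternating finite automata with a one-letter alphabet. *Information Processing Letters* 104, 2007.

[9] E. Kreindler and P. E. Sarachik. On the concepts of controllability and observability of linear systems. *IEEE Transactions on Automatic Control* 9, 1964.

[10] M. Mignotte, T. N. Shorey and R. Tijdeman. The distance between terms of an algebraic recurrence sequence. *Journal für die reine und angewandte Mathematik* 349, 1984.

[11] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice Hall, 1967.

[12] M. Müller-Olm and H. Seidl. A note on Karr's algorithm. *ICALP*, 2004.

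[13] R. Niskanen, I. Potapov and J. Reichert. Undecidability of two-dimensional robot games. *MFCS*, 2016. arXiv:1604.08779.

[14] M. S. Paterson. Unsolvability in $3\times3$ matrices. *Studies in Applied Mathematics* 49, 1970.

[15] M. Philippe, G. Millérioux and R. M. Jungers. Deciding the boundedness and dead-beat stability of constrained switching systems. *Nonlinear Analysis: Hybrid Systems* 23, 2017.

[16] T. Quartz, I. O. Shevchenko, H. De Sterck and J. Liu. Mortality is undecidable for $2\times2$ integer matrices. arXiv:2611.06562, 2026.

[17] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[18] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[19] J. H. Silverman. *The Arithmetic of Dynamical Systems*. Springer, 2007.
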